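# Iterated Homotopies of Quivers and the Golden Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** A homotopy of a quiver slides edges along their neighbours in disjoint pairs. Sumray, Harrington and Nanda showed that it changes each Laplacian eigenvalue by a factor of at most $\varphi^2$, where $\varphi$ is the golden ratio. We determine when these factors compound. For quivers of first Betti number $b$, the optimal factor after $t$ homotopies is $\min\{\varphi^{2t},\,2^t(b+1)^{2-\log_\varphi 2}\}$, up to a polynomial in $t$. Conversely, if loops may be added freely, then any quiver which can be routed in another with congestion and dilation $d$ can be produced from it by $\log_\varphi d+O(\log\log m)$ homotopies, where $m$ bounds their sizes. We also find the sharp rate for unequal congestion and dilation. Finally, we show that the number of homotopies needed to produce a given quiver from a given tree is determined, up to lower-order terms, by their $p$-Laplacians.

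## 1. Introduction

One way to estimate the spectrum of a complicated graph is to deform it into a simple one, recording what each move does to the eigenvalues. Sumray, Harrington and Nanda [18] apply this strategy to sheaves over quivers. Their basic move, called a *homotopy*, arranges some of the edges into disjoint adjacent pairs and slides one edge of each pair along the other. However many pairs are involved, no eigenvalue changes by more than a factor of $\varphi^2$, where $\varphi=(1+\sqrt5)/2$ [18, Proposition 6.5]. They iterate this move in order to collapse a quiver onto a star [18, Theorem 7.1].

A small example shows that iteration involves more than the spectrum. Turning a path with $n$ edges into a star raises the second eigenvalue from about $\pi^2/n^2$ to $1$. The golden ratio inequality therefore demands about $\log_\varphi n\approx1.44\log_2n$ homotopies. We will see that the true number is about $2\log_2n$. Now attach a loop to each vertex of the path. The Laplacian is unchanged, but $\log_\varphi n+O(1)$ homotopies suffice to produce a spanning star.

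### This Paper

The example suggests our first question:

> *How far can $t$ successive homotopies move the spectrum, and which property of the quiver decides this?*

The answer is governed by the first Betti number. Each homotopy may contribute a factor of $2$, but a quiver with $b$ independent cycles can sustain the larger factor $\varphi^2$ for only about $\log_\varphi b$ rounds. When cycles are plentiful, one may hope for a converse to the inequality. This leads to our second question:

> *If loops may be added freely, how many homotopies are needed to produce one given quiver from another?*

Single edge slides have been studied in their own right (see [3]). Simultaneous slides appear in [15], where plane trees on points in convex position are shown to have slide diameter $\Theta(\log n)$. Logarithmic bounds are also known in the network model of [14], in which one edge may support many shortcuts at once. Our questions concern the constants in front of such logarithms, since these become exponents in the eigenvalue inequalities.

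The closest precedent for the golden ratio is one-way gossip, which takes $\log_\varphi n+O(1)$ rounds among $n$ participants [7, 8, 10]. The lower bound in [8] is a matrix norm argument like our Lemma 2.2, and our Lemma 4.5 adapts the Fibonacci protocols of that literature. Any two participants in gossip may communicate, whereas two edges may be paired only while they are adjacent. The results below are about the effect of that constraint.

### Summary of Results

Set $\gamma:=2-\log_\varphi2=0.5595\ldots$ and
$$\Phi(t,b):=\min\{\varphi^{2t},\;2^t(b+1)^\gamma\}.$$

**Theorem (I).** *There are absolute constants $a_1,a_2>0$ such that the following hold for all integers $t,b\ge0$.*

1. *Let $\mathscr A$ be a sheaf over a quiver of first Betti number at most $b$, and let $\mathscr A'$ be obtained from it by $t$ compatible homotopies. Then for every $i$,*
$$\lambda_i(\mathscr A')\le a_1(t+1)^5\,\Phi(t,b)\,\lambda_i(\mathscr A),$$
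*and the same holds with $\mathscr A$ and $\mathscr A'$ exchanged.*
2. *For some connected quiver of first Betti number at most $b$, there are $t$ homotopies which multiply the second eigenvalue of the graph Laplacian by at least $a_2\Phi(t,b)$.*

Iterating the inequality of [18] gives only $\varphi^{2t}$, which is exponentially larger for each fixed $b$. We do not claim that the power of $t+1$ is optimal.

For quivers $Q$ and $Q'$ on the same vertex set, let $h(Q,Q')$ be the least number of homotopies which carry $Q$, with any number of loops attached, to a quiver containing $Q'$. A *routing* of $Q'$ in $Q$ assigns to each edge of $Q'$ a walk in $Q$ with the same ends. Its *dilation* is the greatest length of a walk, and its *congestion* is the greatest number of times that an edge is traversed. For $1\le p\le\infty$, let $\varphi_p$ be the $\ell^p$ operator norm of
$$U:=\begin{pmatrix}1&0\\1&1\end{pmatrix},$$
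so that $\varphi_1=\varphi_\infty=2$ and $\varphi_2=\varphi$. Define
$$\tau(c,d):=\max_{1\le p\le\infty}\frac{\log\big(c^{1/p}d^{1-1/p}\big)}{\log\varphi_p}\qquad\text{and}\qquad\eta(z):=\sqrt{z\log(z+2)}.$$

**Theorem (II).** *Suppose that $Q$ and $Q'$ each have at most $m\ge4$ vertices and edges, and that $Q'$ has a routing in $Q$ with congestion at most $c$ and dilation at most $d$. Then*
$$h(Q,Q')\le\tau(c,d)+O\big(\eta(\tau(c,d))+\log\log m\big).$$
*If $c=d$, then $h(Q,Q')\le\log_\varphi d+O(\log\log m)$. For all positive integers $c$ and $d$, some such pair has $h(Q,Q')\ge\tau(c,d)$.*

The obvious procedure copies every edge $c$ times and then contracts the walks, which takes about $\log_2c+\log_2d$ rounds. Theorem (II) also relates homotopies to the comparison method of [6], which deduces $\lambda_i(Q')\le cd\,\lambda_i(Q)$ from a routing. When $c=d$, every such comparison follows from the golden ratio inequality, up to a factor polylogarithmic in $m$.

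When the starting quiver is a tree, we obtain a formula for each individual instance. Write $\nabla_Qx$ for the vector of absolute differences of a function $x$ along the edges of $Q$.

**Theorem (III).** *Let $T$ be a tree with $m\ge4$ vertices, and let $Q'$ be a quiver on the same vertices with at least one edge which is not a loop. Define*
$$\Lambda_p:=\max_{x\text{ nonconstant}}\frac{\|\nabla_{Q'}x\|_p}{\|\nabla_Tx\|_p}\qquad\text{and}\qquad\sigma:=\sup_{1\le p\le\infty}\frac{\log\Lambda_p}{\log\varphi_p}.$$
*Then $\sigma\le h(T,Q')\le\sigma+O(\eta(\sigma)+\log\log m)$.*

For $1<p<\infty$, the number $\Lambda_p^p$ is the largest eigenvalue of the $p$-Laplacian of $Q'$ relative to that of $T$. The hypothesis that $T$ is a tree cannot be dropped (Remark 6.2).

### Outline

In §2 we fix notation and reduce from sheaves to scalar functions. Forests are treated in §3, and Theorem (I) is proved in §4. In §5 we estimate the cost of turning a path into parallel edges. In §6 we reduce Theorems (II) and (III) to that special case. The Appendix records the results on paths and flows which we use.

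## 2. Chains of Homotopies

Quivers are finite and may have loops and parallel edges. Directions play no role, so we write $e=uv$ when $e$ has ends $u$ and $v$. The vertex set is always called $V$. The **Betti number** of $Q$ is the number of edges outside a maximal spanning forest.

For $x:V\to\mathbb R$ and $e=uv$, put $\nabla_Qx(e):=|x_u-x_v|$. The **energy** $\mathcal E_Q(x):=\|\nabla_Qx\|_2^2$ is the quadratic form of the graph Laplacian, whose eigenvalues are listed in increasing order. Unmarked logarithms have base $2$, and implied constants are absolute unless stated otherwise.

**Definition 2.1** (see [18, Definition 6.3]). An **edge pairing** is a family of disjoint ordered pairs $(e,f)$ of distinct edges, each written in a chosen way as $e=uv$ and $f=uw$. The vertices $u,v,w$ may coincide. The associated **homotopy** reattaches each $f$ so that it joins $v$ to $w$. We say that $f$ *slides along* $e$, and that $e$ and $f$ are *partners*. A **chain** of length $t$ is a sequence $Q^0,\dots,Q^t$ in which each $Q^s$ arises from $Q^{s-1}$ by a homotopy, called *round* $s$.

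Edges keep their names along a chain, and we abbreviate $\mathcal E_{Q^s}$ to $\mathcal E_s$. The empty pairing is allowed. Homotopies preserve the connected components, and hence the Betti number. Since $f$ can slide back along $e$, the reverse of a chain is a chain.

**Lemma 2.2.** *For every chain, $\|\nabla_{Q^t}x\|_p\le\varphi_p^t\|\nabla_{Q^0}x\|_p$ for all $x$ and $p$. Moreover, $Q^t$ has a routing in $Q^0$ with congestion and dilation at most $2^t$.*

*Proof.* It suffices to treat one round. On each pair, the two new differences are bounded entrywise by $U$ applied to the old ones. For the routing, send the new $f$ along the old $e$ and $f$, and send every other edge along itself. ∎

The case $p=2$ is the golden ratio inequality. The case $p=1$ shows that the number of edges leaving a set of vertices at most doubles in each round.

A **sheaf** $\mathscr A$ assigns a finite-dimensional real or complex Hilbert space to each vertex and edge. It also assigns a linear map $\mathscr A_u\to\mathscr A_e$ to each end of an edge $e$ at a vertex $u$. Its Laplacian has quadratic form $\sum_{e=uv}\|\rho x_u-\rho'x_v\|^2$, where $\rho$ and $\rho'$ are the maps at the two ends of $e$. A pairing is **compatible** if, in each pair, the $u$-ends of $e$ and $f$ carry the same map into the same space. After the slide, the moved end of $f$ carries the map of the $v$-end of $e$.

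**Lemma 2.3.** *Suppose that $\mathcal E_t\le K\mathcal E_0$ for all chains of length $t$ and Betti number at most $b$. Then $t$ compatible homotopies of a sheaf over a quiver of Betti number at most $b$ change each eigenvalue by a factor of at most $K$, in either direction.*

*Proof.* Form a quiver $\widetilde Q$ with one vertex $(u,\rho)$ for each distinct map $\rho$ carried by an edge end at $u$. Attach every edge end to the corresponding vertex. Apart from isolated vertices, the original quiver is recovered by identifying vertices, so $\widetilde Q$ has Betti number at most $b$. Compatibility says that the pairings lift to $\widetilde Q$, and the new sheaves correspond to the lifted homotopies.

Within a component of $\widetilde Q$, all maps have the same codomain. At every stage, the sheaf energy of $x$ is the energy of the vector-valued function $(u,\rho)\mapsto\rho x_u$. Apply the hypothesis to each real orthonormal coordinate of this function, for the lifted chain and for its reverse. The Courant–Fischer theorem finishes the proof. ∎

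## 3. Homotopies of Forests

The next lemma is a quantitative relative of bounded cancellation in free groups [5]. In a tree, a long path has to be shortened before many edges can come to span it. Given a chain of forests $T^0,\dots,T^t$ and an edge $f$ of $T^t$, write $[f]$ for the path in $T^0$ between the ends of $f$. It has at most $2^t$ edges.

**Lemma 3.1.** *Let $T^0,\dots,T^t$ be a chain of trees, and let $A$ be a path with $j\ge1$ edges in $T^0$. At most $8\cdot2^t/j$ edges $f$ of $T^t$ satisfy $A\subseteq[f]$.*

*Proof.* We may assume that $j\le2^t$. Delete the edges of $A$ from $T^0$, and let $X$ and $Y$ be the components containing the two ends of $A$. We must count the edges of $T^t$ between $X$ and $Y$.

Let $X_s$ and $Y_s$ be the smallest subtrees of $T^s$ containing the vertices of $X$ and of $Y$. Let $d_s$ be their distance in $T^s$, so that $d_0=j$. Replacing each edge of $X_s$ by a walk of length at most two in $T^{s+1}$ gives a connected subgraph containing $X$. Hence, in $T^{s+1}$, every vertex of $X_{s+1}$ is within distance one of a vertex of $X_s$. The same holds for $Y$. Since a homotopy shrinks distances by a factor of at most two, we have $d_{s+1}\ge d_s/2-2$. Therefore
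$$d_s+4\ge2^{-s}(j+4).$$

Let $s\le t$ be the largest index with $2^s<1+j/4$. Then $d_s>0$, so a single edge of $T^s$ separates $X$ from $Y$. At most $2^{t-s}$ edges of $T^t$ cross the corresponding cut. If $s=t$, this number is $1\le2^t/j$. Otherwise $2^{s+1}>j/4$, and it is at most $8\cdot2^t/j$. ∎

Set $K_t:=16(t+1)^22^t$.

**Proposition 3.2.** *Every chain of forests of length $t$ satisfies $\mathcal E_t\le K_t\mathcal E_0$.*

*Proof.* Treating components separately, we may assume that $T^0$ is a rooted tree. Each path $[f]$ consists of at most two branches descending from its highest vertex. For $e\in[f]$, let $j_f(e)\ge1$ be the position of $e$ on its branch, counted from the top. Since $\sum_{j\le2^t}1/j\le t+1$, the Cauchy–Schwarz inequality gives
$$\nabla_{T^t}x(f)^2\le2(t+1)\sum_{e\in[f]}j_f(e)\,\nabla_{T^0}x(e)^2.$$
If $j_f(e)\ge j$, then $[f]$ contains $e$ and the next $j-1$ edges towards the root. By Lemma 3.1,
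$$\sum_{f:\,e\in[f]}j_f(e)=\sum_{j=1}^{2^t}\#\{f:j_f(e)\ge j\}\le8(t+1)2^t.$$
Summing the first inequality over $f$ proves the claim. ∎

## 4. Eigenvalue Inequalities and the Betti Number

In §§4.1–4.3, the chain $Q^0,\dots,Q^t$ has Betti number at most $b$, and $B:=b+1$.

### 4.1. Removing the Cycles

The cycles can influence only a limited number of edges, and the remaining edges move as they would in a forest.

**Proposition 4.1.**

1. *Every $x:V\to[0,1]$ satisfies $\mathcal E_t(x)\le K_t\mathcal E_0(x)+2^tb$.*
2. *There is a set $Z$ of at most $2^tb$ edges such that $\mathcal E_t(x)\le K_t\mathcal E_0(x)$ whenever $\nabla_{Q^0}x$ vanishes on $Z$.*

*Proof.* Let $T^0$ be a maximal spanning forest of $Q^0$, and let $Z^0$ consist of the other edges. Obtain $Z^s$ from $Z^{s-1}$ by adding all partners of its members in round $s$. Then $|Z^s|\le2^sb$, and each pair of round $s$ is either contained in $Z^s$ or disjoint from it.

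Obtain $T^s$ from $T^{s-1}$ by performing only those slides whose pairs avoid $Z^s$. By induction, every edge outside $Z^s$ has the same ends in $T^s$ as in $Q^s$. Thus the slides are legitimate, and $T^0,\dots,T^t$ is a chain of forests. Each edge of $Z^t$ contributes at most $1$ to $\mathcal E_t(x)$, so (1) follows from Proposition 3.2.

Now suppose that $\nabla_{Q^t}x$ vanishes on $Z^t$. If both edges of a pair have zero difference after a slide, then they had zero difference before it. By downward induction, both $\nabla_{Q^s}x$ and $\nabla_{Q^{s-1}}x$ vanish on $Z^s$ for each $s\ge1$. An edge of $Z^s\setminus Z^{s-1}$ has the same ends in $T^t$ as in $Q^{s-1}$. It follows that
$$\mathcal E_{T^0}(x)=\mathcal E_0(x)\qquad\text{and}\qquad\mathcal E_{T^t}(x)=\mathcal E_t(x).$$
Proposition 3.2, applied to $T^t,\dots,T^0$, gives $\mathcal E_0(x)\le K_t\mathcal E_t(x)$. This is (2) for the reversed chain, and every chain is the reverse of a chain. ∎

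### 4.2. Effective Conductance

Fix disjoint nonempty sets $X,Y\subset V$. Their **effective conductance** in $Q^s$ is
$$\kappa_s:=\min\{\mathcal E_s(x):x|_X=0,\ x|_Y=1\}.$$
The minimum is attained by a function with values in $[0,1]$. If $\kappa_0=0$, then no component meets both sets, and every $\kappa_s$ vanishes. We therefore assume that $\kappa_0>0$.

The next lemma shows that conductance grows at the rate of a forest outside the interval $[1/B,B]$.

**Lemma 4.2.** *If $\kappa_0\ge B$, then $\kappa_t\le2K_t\kappa_0$. If $\kappa_t\le1/B$, then $\kappa_t\le4K_t\kappa_0$.*

*Proof.* Let $x:V\to[0,1]$ attain $\kappa_0$. The first assertion follows from Proposition 4.1(1).

For the second, take $Z$ from Proposition 4.1(2). If $|Z|\kappa_0\ge1/2$, then $\kappa_t\le1/B\le2^{t+1}\kappa_0$, and we are done. So assume that $|Z|\kappa_0<1/2$.

Since $x$ is harmonic outside $X\cup Y$, the differences along the edges leaving $\{x\le\theta\}$ sum to the total current $\kappa_0$ for each $\theta\in(0,1)$. In particular, every edge has $\nabla_{Q^0}x(e)\le\kappa_0$. Give the edges of $Z$ length zero, and give every other edge $e$ of $Q^0$ length $\nabla_{Q^0}x(e)$. Each path from $X$ to $Y$ then has length at least $1-|Z|\kappa_0>1/2$.

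The function $y:=\min\{1,2\operatorname{dist}(X,\cdot)\}$ therefore equals $0$ on $X$ and $1$ on $Y$. Its differences in $Q^0$ vanish on $Z$ and are at most twice those of $x$. Hence $\kappa_t\le\mathcal E_t(y)\le K_t\mathcal E_0(y)\le4K_t\kappa_0$. ∎

**Proposition 4.3.** *We have $\kappa_t\le M\kappa_0$, where $M:=2^{13}(t+1)^42^tB^\gamma$.*

*Proof.* By Lemma 4.2, we may assume that $\kappa_t>1/B$. Let $r$ be the first index with $\kappa_r>1/B$. Let $s\ge r$ be the first index with $\kappa_s\ge B$, or put $s=t$ if there is none. One round multiplies conductance by at most $\varphi^2$. Applying Lemma 4.2 to $Q^0,\dots,Q^{r-1}$ and to $Q^s,\dots,Q^t$ gives
$$\kappa_r\le4\varphi^2K_r\kappa_0\qquad\text{and}\qquad\kappa_t\le2K_{t-s}\kappa_s.$$
These inequalities are trivial when $r=0$ and $s=t$, respectively.

If $s>r$, then $\kappa_s\le\varphi^2B$. So in all cases,
$$\frac{\kappa_s}{\kappa_r}\le\min\{\varphi^{2(s-r)},(\varphi B)^2\}\le\varphi^{(2-\gamma)(s-r)}(\varphi B)^\gamma=2^{s-r}(\varphi B)^\gamma.$$
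The second step bounds the minimum by a weighted geometric mean. Multiply the three estimates and use $\varphi^{2+\gamma}<4$. ∎

### 4.3. From Conductance to Energy

We pass to arbitrary functions by truncation, in the manner of Maz'ya [13]. To keep the loss independent of the size of the quiver, we use a different subchain at each scale.

**Theorem 4.4.** *We have $\mathcal E_t\le a_1(t+1)^5\Phi(t,b)\,\mathcal E_0$ for an absolute constant $a_1$.*

*Proof.* If $B\ge\varphi^t$, then $\Phi(t,b)=\varphi^{2t}$, and Lemma 2.2 applies. So assume that $B<\varphi^t$, whence $\log M=O(t+1)$. Fix $x$, and put $\delta_e:=\nabla_{Q^0}x(e)$. For $L\in2^{\mathbb Z}$, let
$$E_L:=\{f:2L\le\nabla_{Q^t}x(f)<4L\}.$$

Set $W^t:=E_L$, and obtain $W^{s-1}$ from $W^s$ by adding all partners of its members in round $s$. Then $|W^0|\le2^t|E_L|$. Start from the subquiver of $Q^0$ with edge set $W^0$, and in round $s$ perform only the slides whose pairs lie in $W^{s-1}$. By induction, the edges of $W^s$ have the same ends at time $s$ as they have in $Q^s$. We obtain a chain of Betti number at most $b$ whose last quiver contains the edges $E_L$ of $Q^t$.

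Each of these edges joins $\{x\le kL\}$ to $\{x\ge(k+1)L\}$ for some integer $k$. The number of edges joining two sets is at most their effective conductance. Apply Proposition 4.3 to the new chain, and bound the initial conductance by the energy of the test function
$$x^{(k)}:=\min\{1,\max\{0,x/L-k\}\}.$$
Along an edge $e$ of $Q^0$, the differences of the functions $x^{(k)}$ sum to $\delta_e/L$, and each is at most $1$. Summing over $k$ therefore gives
$$L^2|E_L|\le M\sum_{e\in W^0}\min\{\delta_e^2,L\delta_e\}.$$

Put $\varepsilon:=(2^{t+1}M)^{-1/2}$. The edges with $\delta_e<\varepsilon L$ contribute at most $L^2|E_L|/2$ to the right side, so
$$L^2|E_L|\le2M\sum_{e:\,\delta_e\ge\varepsilon L}\min\{\delta_e^2,L\delta_e\}.$$
Now sum over $L$. For a fixed edge $e$, the scales $L\le\delta_e$ contribute at most $2\delta_e^2$ to the sum. At most $1+\log(1/\varepsilon)$ further scales contribute $\delta_e^2$ each. Consequently,
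$$\mathcal E_t(x)\le16\sum_LL^2|E_L|\le32M\big(3+\log(1/\varepsilon)\big)\mathcal E_0(x).$$
Since $\log(1/\varepsilon)=O(t+1)$, the theorem follows. ∎

Together with Lemma 2.3, this proves Theorem (I)(1).

### 4.4. Sharpness

Let $I_n$ be the path on $\{0,\dots,n\}$. A *spanning star* consists of edges from $0$ to all the other vertices. Let $F_0=0,F_1=1,\dots$ be the Fibonacci numbers, so that $\varphi^{s-1}\le F_{s+1}\le\varphi^s$.

**Lemma 4.5.** *Attach a loop to each nonzero vertex of $I_N$. If $N\le F_{s+1}$, then $s$ homotopies produce a spanning star.*

*Proof.* Write $z_+:=\max\{z,0\}$. We arrange that after $r$ rounds, each $i\ge1$ owns a *long* edge to $(i-F_{r+1})_+$ and a *short* edge to $(i-F_r)_+$. This holds for $r=0$.

In the next round, slide the short edge of each $i>F_r$ along the long edge of $i-F_r$. These pairs are disjoint. The moved edge now joins $i$ to $(i-F_{r+2})_+$. For $i\le F_r$, the short edge already does so. Exchanging the names *long* and *short* completes the induction. After $s$ rounds, every long edge ends at $0$. ∎

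We now insert this construction between the two halves of the Brent–Kung prefix circuit [4].

**Proposition 4.6.** *Suppose that $1\le N:=\lfloor n/2^k\rfloor\le F_{s+1}$. After attaching $N$ loops to $I_n$, one can produce a spanning star with $2k+s$ homotopies. If $N=1$, no loop is needed.*

*Proof.* Let $e_i$ initially join $i$ to $i-1$, and let $2^{\nu(i)}$ be the largest power of two dividing $i$. In round $r=1,\dots,k$, slide $e_i$ along $e_{i-2^{r-1}}$ whenever $\nu(i)\ge r$. Afterwards, $e_i$ joins $i$ to $i-2^{\min\{k,\nu(i)\}}$.

The multiples of $2^k$ now form a path with $N$ edges. With the loops placed at its nonzero vertices, Lemma 4.5 joins all of them to $0$. This step is unnecessary if $N=1$.

Finally, for $r=k-1,\dots,0$ in turn, slide every $e_i$ with $\nu(i)=r$ and $i>2^r$ along the edge from $i-2^r$ to $0$. ∎

*Proof of Theorem (I)(2).* Let $s\le t$ be the largest index with $F_{s+1}\le\max\{b,1\}$. Then $\varphi^{s+1}\ge\min\{\varphi^t,b+1\}$. Apply Proposition 4.6 with $k=\lfloor(t-s)/2\rfloor$ and $n=2^kF_{s+1}$. The second eigenvalue starts at no more than $\pi^2/n^2$ and ends at no less than $1$. Moreover,
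$$n^2\ge2^{t-s-1}\varphi^{2s-2}=\frac{2^t\varphi^{\gamma s}}{2\varphi^2}\ge\frac{\Phi(t,b)}{2\varphi^{2+\gamma}}.\qquad∎$$

The following interpolates between the two examples from the Introduction.

**Corollary 4.7.** *Let $n\ge4$ and $0\le b\le n$. The least number of homotopies which produce a spanning star from $I_n$ with $b$ optimally placed loops is*
$$2\log_2\frac n{b+1}+\log_\varphi(b+1)+O(\log\log n).$$

*Proof.* For the upper bound, apply Proposition 4.6 with the least $k$ such that $\lfloor n/2^k\rfloor\le\max\{b,1\}$. This $k$ satisfies $2^k\le2n/(b+1)$. For the lower bound, Theorem 4.4 shows that the least number $t$ satisfies $n^2/\pi^2\le a_1(t+1)^52^t(b+1)^\gamma$, and $t=O(\log n)$ by the upper bound. ∎

## 5. From Paths to Parallel Edges

From now on, loops may be added freely. For quivers on the same vertex set, $Q\sqcup R$ denotes the disjoint union of their edges, and $cQ$ consists of $c$ copies of each edge of $Q$. Given a map $\pi$ from $V$ to another set, $\pi Q$ is obtained by applying $\pi$ to the ends of every edge.

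**Lemma 5.1.**

1. $h(Q,Q'')\le h(Q,Q')+h(Q',Q'')$.
2. $h(Q\sqcup R,Q'\sqcup R')\le\max\{h(Q,Q'),h(R,R')\}$.
3. $h(\pi Q,\pi Q')\le h(Q,Q')$.
4. *If $Q'$ has a routing in $Q$ with congestion $c$ and dilation $d$, then $h(Q,Q')\le\lceil\log c\rceil+\lceil\log d\rceil$.*

*Proof.* Chains can be run in succession, run side by side, and pushed forward along $\pi$, with surplus edges and loops left idle. This proves (1)–(3). Sliding a loop along an edge duplicates that edge, so $\lceil\log c\rceil$ rounds produce $cQ$. There, every traversal of an edge can be given its own copy. Pairing consecutive edges then halves the length of every walk, rounding up, in each round. ∎

Let $g(c,d):=h(I_d,Q')$, where $Q'$ consists of $c$ parallel edges from $0$ to $d$. By Lemma 5.1(3), $g$ is nondecreasing in both variables. Dividing a path into consecutive segments shows that
$$g(c_1c_2,d_1d_2)\le g(c_1,d_1)+g(c_2,d_2).$$
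In particular, for every positive integer $a$,
$$g(ac,ad)\le g(c,d)+2\lceil\log a\rceil.\tag{5.1}$$

Our construction for general $c$ and $d$ runs Yates's algorithm [19] for the matrix $U^{\otimes k}$ on a Cayley graph of $\mathbb Z$.

**Lemma 5.2.** *Let $0\le i\le j\le k$, and put $C:=\binom{k-i}{j-i}$ and $D:=\binom ji$. If $q\ge2^k$, then $k+3$ homotopies produce $qC$ parallel edges from $0$ to $D$ out of $qI_D$ and loops.*

*Proof.* Consider the infinite quiver on $\mathbb Z$ with an edge $(\omega,y)$ from $y$ to $y+a_\omega$ for each $y\in\mathbb Z$ and each $\omega\subseteq\{1,\dots,k\}$. Initially, $a_\omega=1$ if $|\omega|=i$, and $a_\omega=0$ otherwise.

In round $r$, slide $(\omega,y)$ along $(\omega\setminus\{r\},y+a_\omega)$ whenever $r\in\omega$. The pairs are disjoint, and the effect is to add $a_{\omega\setminus\{r\}}$ to $a_\omega$. After $k$ rounds, $a_\omega$ is the sum of the initial values over all subsets of $\omega$, namely $\binom{|\omega|}i$.

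Put $\ell:=\lceil D/2\rceil$ and $N:=\binom ki$, and push this chain forward along $y\mapsto\min\{\ell,y_+\}$. The initial quiver becomes $NI_\ell$ with loops. Each final edge $(\omega,y)$ with $|\omega|=j$ and $\ell-D\le y\le0$ joins $0$ to $\ell$. The number of these edges is at least $\binom kjD/2=NC/2$. Only finitely many edges take part in producing them, so the rest may be discarded as in the proof of Theorem 4.4.

Starting from $qI_D$, one round produces $q$ copies of a path of length $\ell$ from $0$ to $D$. Apply the construction above to $\lfloor q/N\rfloor$ groups of $N$ copies. Since $q\ge N$, this gives at least $qC/4$ parallel edges. Two rounds of duplication finish the proof. ∎

**Theorem 5.3.** *Writing $\tau=\tau(c,d)$, we have $\tau\le g(c,d)\le\tau+O(\eta(\tau))$. Moreover, $g(d,d)=\log_\varphi d+O(1)$.*

*Proof.* The function $x_i=i$ has $\|\nabla x\|_p=d^{1/p}$ on the path, and $\|\nabla x\|_p=c^{1/p}d$ on the parallel edges. Lemma 2.2 gives $g(c,d)\ge\tau$. The case $p=2$ gives $g(d,d)\ge\log_\varphi d$. For the matching upper bound, apply Lemma 4.5 to $I_{2d}$ and push forward along $i\mapsto\min\{i,d\}$.

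For the general upper bound, we may assume that $(c,d)\ne(1,1)$, so that $\tau\ge1$. Fix $k\ge1$, and call the pairs $(C,D)$ of Lemma 5.2 *types*. Given $n$ types, first make $2^k$ copies of a path. Then apply Lemma 5.2 once for each type, simultaneously on consecutive segments. This shows that
$$g(C_1\cdots C_n,\;D_1\cdots D_n)\le k+n(k+3).\tag{5.2}$$

It remains to choose the types. The matrix $U^{\otimes k}$ is the inclusion matrix of the subsets of $\{1,\dots,k\}$. Testing on tensor powers shows that its $\ell^p$ norm is at least $\varphi_p^k$. Its block with rows indexed by $j$-sets and columns indexed by $i$-sets has row sums $D$ and column sums $C$. By Hölder's inequality, this block has norm at most $C^\theta D^{1-\theta}$, where $\theta=1/p$. There are at most $(k+1)^2$ blocks. Hence, for each $\theta\in[0,1]$, some type satisfies
$$\begin{aligned}\theta\log C+(1-\theta)\log D&\ge k\log\varphi_p-2\log(k+1)\\&\ge\frac k\tau\big(\theta\log c+(1-\theta)\log d\big)-2\log(k+1).\end{aligned}$$

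By the minimax theorem, there is a probability distribution $w$ on types with
$$\mathbb E_w\log C\ge\frac k\tau\log c-2\log(k+1),\qquad\mathbb E_w\log D\ge\frac k\tau\log d-2\log(k+1).$$
By Carathéodory's theorem, we may take $w$ to be supported on at most three types. Use each type $\lceil w(C,D)\tau/k\rceil$ times. Then $n\le\tau/k+3$, and the two products in (5.2) fall short of $c$ and $d$ by a factor of at most $(k+1)^{2\tau/k}$. By (5.1),
$$g(c,d)\le\tau+O\Big(k+\frac\tau k\log(k+1)\Big).$$
Take $k=\lceil\eta(\tau)\rceil$. ∎

## 6. From Routings to Homotopies

### 6.1. Starting from a Forest

**Lemma 6.1.** *Let $T$ be a forest with at most $m\ge4$ vertices. Suppose that every edge of $Q'$ has both ends in one component of $T$. For a path $A$ in $T$ with $|A|\ge1$ edges, let $c_A$ count the edges of $Q'$ whose path in $T$ contains $A$. Then*
$$h(T,Q')\le\max_{A:\,c_A\ge1}g(c_A,|A|)+O(\log\log m),$$
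*where an empty maximum is zero.*

*Proof.* Partition $T$ into paths as in Theorem A.1, and number the edges along each of them. Call the dyadic intervals of these paths *pieces*. Each edge lies in $O(\log m)$ pieces, and each path in $T$ is a concatenation of $O(\log^2m)$ pieces.

In $O(\log\log m)$ rounds, we can give every piece its own copy of its edges. Then, simultaneously for all pieces $A$, produce $c_A$ parallel edges between the ends of $A$. In the resulting quiver, $Q'$ has a routing with congestion $1$ and dilation $O(\log^2m)$. Apply Lemma 5.1(4). ∎

*Proof of Theorem (III).* The lower bound follows from Lemma 2.2. Given a path $A$ with $c_A\ge1$, let $x$ increase by one along each successive edge of $A$, with zero difference on every other edge of $T$. This function shows that $\Lambda_p\ge c_A^{1/p}|A|^{1-1/p}$ for every $p$. Hence $\tau(c_A,|A|)\le\sigma$. The upper bound now follows from Lemma 6.1 and Theorem 5.3. ∎

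**Remark 6.2.** The formula fails for general starting quivers. Let $Q$ consist of an edge $uv$ together with $N$ internally disjoint paths of length $N$ from $u$ to $v$. Let $Q'$ consist of $N$ copies of $uv$. Then $\Lambda_p\le N^{\min\{1/p,\,1-1/p\}}\le\sqrt N$. Also $\varphi_p\ge\varphi$, since $U$ sends $(\varphi,1)$ to $(\varphi,\varphi^2)$. Thus $\sigma\le\frac12\log_\varphi N<0.73\log_2N$. However, every routing has congestion or dilation at least $N$, so $h(Q,Q')\ge\log_2N$.

### 6.2. Starting from an Arbitrary Quiver

The walks in a general routing need not share long segments, so §5 does not apply to them directly. We will reroute them through a shallow forest and a small random sample of the walks. This uses ball growing [2] and cut sampling [9]. Write $\partial_HX$ for the number of edges of $H$ which leave the vertex set $X$.

**Theorem 6.3.** *Under the hypotheses of Theorem (II),*
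$$h(Q,Q')\le g(c,d)+O(\log\log m).$$

*Proof.* We may assume that $Q'$ has no loops, that every route is a path, and that $c,d\le m$. It suffices to show that each nonempty set $\Delta$ of edges of $Q'$ has a subset $\Delta''$ with
$$|\Delta''|\ge|\Delta|/4\qquad\text{and}\qquad h(Q,\Delta'')\le g(c,d)+O(\log\log m).\tag{6.1}$$
Indeed, $Q'$ then splits into $O(\log m)$ such subsets. These can be produced simultaneously from separate copies of $Q$.

*Step 1: a shallow forest.* Weight each edge of $Q$ by the number of routes of $\Delta$ which use it. The total weight is at most $d|\Delta|\le m^2$. Grow a ball about any vertex until the weight leaving it is at most $1/(2d)$ times the weight inside it. After one enlargement, the inside weight is at least $1$. Each further enlargement multiplies it by at least $1+1/(2d)$. The final radius is therefore $O(d\log m)$.

Remove this ball and repeat in the remaining quiver. The edges between different balls have total weight at most $|\Delta|/2$. Let $\Delta'\subseteq\Delta$ consist of the edges whose routes stay within one ball, so that $|\Delta'|\ge|\Delta|/2$. Let $T$ be the union of breadth-first spanning trees of the balls. Every path in $T$ has length at most some $d'=O(d\log m)$.

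*Step 2: a sample.* Form $S\subseteq\Delta'$ by keeping each edge independently with probability $1/c$. We claim that, with positive probability, the following all hold:

1. $|S|\le4|\Delta'|/c$.
2. Each edge of $Q$ lies on fewer than $j:=\lceil\log m\rceil+3$ routes of $S$.
3. For every $X\subseteq V$, we have $\partial_{\Delta'}X\le2c\,\partial_SX+32c\ln m\cdot\partial_TX$.

By Markov's inequality, (1) fails with probability at most $1/4$. Statement (2) fails with probability at most $m\binom cjc^{-j}\le m/j!\le1/4$.

Both sides of (3) are additive over the balls, so we need only consider proper bipartitions of a single ball. Such a bipartition is determined by the edges of $T$ which cross it. Hence at most $m^k$ of them have $\partial_TX=k$. If one of these violates (3), then $\partial_SX$ has mean $\mu=\partial_{\Delta'}X/c>32k\ln m$ and falls below $\mu/2$. By Chernoff's bound, this has probability at most $e^{-\mu/8}\le m^{-4k}$. So (3) fails with probability at most $\sum_{k\ge1}m^{-3k}<1/4$. Fix a sample satisfying (1)–(3).

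*Step 3: new routes.* Regard $S\sqcup T$ as a quiver. By (3) and Theorem A.2, the edges of $\Delta'$ can be routed along paths in $S\sqcup T$ with congestion at most some $c'=O(c\log^2m)$. By (1), these paths use edges of $S$ at most $4c'|\Delta'|/c$ times in total. So at least half of the paths use at most $8c'/c=O(\log^2m)$ edges of $S$. Let $\Delta''$ be the corresponding subset of $\Delta'$.

Each new route of $\Delta''$ is a concatenation of $O(\log^2m)$ edges of $S$ and maximal subpaths in $T$. Let $J$ have one edge for each occurrence of such a subpath, joining its ends. Then $\Delta''$ has a routing in $c'S\sqcup J$ with congestion $1$ and dilation $O(\log^2m)$. Hence $h(c'S\sqcup J,\Delta'')=O(\log\log m)$.

*Step 4: the chain.* By (2), after $O(\log\log m)$ rounds of duplication we have edge-disjoint copies of $T$ and of all the original routes of $S$. From these routes, we produce $c'S$ in $g(c',d)$ rounds. Simultaneously, Lemma 6.1 produces $J$ from $T$ in $g(c',d')+O(\log\log m)$ rounds. By (5.1), both quantities are at most $g(c,d)+O(\log\log m)$. This proves (6.1). ∎

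Theorem (II) follows from Theorems 5.3 and 6.3. Its last assertion is witnessed by the pair of quivers which defines $g(c,d)$.

The **edge expansion** of $Q$ is the minimum of $\partial_QX/|X|$ over all $X$ with $0<|X|\le|V|/2$. Combining Theorem (II) with Theorem A.3 gives the following.

**Corollary 6.4.** *Let $Q$ and $Q'$ have bounded degree on the same $m$ vertices, and let $Q$ have edge expansion $\alpha>0$. Then*
$$h(Q,Q')\le\log_\varphi(1/\alpha)+O(\log\log m),$$
*where the constant depends on the degree bound.*

For example, the $n\times n$ grid has edge expansion of order $1/n$ and second eigenvalue of order $1/n^2$. Producing any prescribed bounded-degree expander from it therefore takes $\log_\varphi n+O(\log\log n)$ homotopies, and no fewer than $\log_\varphi n-O(1)$.

Finally, the dependence on $m$ in Theorem 6.3 has the correct order.

**Proposition 6.5.** *The term $O(\log\log m)$ in Theorem 6.3 cannot be replaced by $o(\log\log m)$.*

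*Proof.* Let $Q$ be a cubic expander on $n$ vertices. There are $2^{\Omega(n\log n)}$ perfect matchings $Q'$ of its vertex set. By Theorem A.3, each has a routing with $c=d=O(\log n)$, for which $g(c,d)\le\log_\varphi\log n+O(1)$.

Suppose that all these matchings can be produced in $t\ge1$ rounds. Given a chain producing $Q'$, set $W^t:=Q'$ and define $W^s$ as in the proof of Theorem 4.4. Let $G^s$ be the simple graph formed by the pairs of distinct vertices which are joined in $Q^s$ by an edge of $W^s$. Since cuts at most double in each round, $G^s$ has maximum degree at most $3\cdot2^s$. Its number of edges is at most
$$\min\{3\cdot2^sn/2,\;2^{t-s}n/2\}\le w:=\lceil n2^{t/2}\rceil.$$

Every edge of $G^{s+1}$ joins vertices at distance at most two in $G^s$, and there are at most $9n4^t$ such pairs. Given $G^s$, there are therefore at most $(9en4^t/w)^w=2^{O(tw)}$ possibilities for $G^{s+1}$. Since $G^0\subseteq Q$ and $G^t=Q'$, at most $2^{O(t^2w)}$ matchings can be produced.

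It follows that $t^22^{t/2}=\Omega(\log n)$, so $t\ge(2-o(1))\log_2\log n$. As $\log_\varphi2<2$, this exceeds $g(c,d)$ by $\Omega(\log\log n)$. ∎

## Appendix A. Classical Results on Paths and Flows

**Theorem A.1** (Heavy paths, see [17]). *The edges of a forest with at most $m$ vertices can be partitioned into paths so that every path in the forest shares edges with $O(\log m)$ of them.*

**Theorem A.2** (Flow–cut gap [1, 12], with randomised rounding [16]). *Let $H$ and $H'$ be quivers on the same vertex set, each with $O(m)$ vertices and edges, and let $a\ge1$. If $\partial_{H'}X\le a\,\partial_HX$ for every set $X$ of vertices, then $H'$ has a routing in $H$ by paths with congestion $O(a\log m)$.*

**Theorem A.3** (Leighton–Rao [11]). *Let $H$ and $H'$ be bounded-degree graphs on the same $m$ vertices, and let $H$ have edge expansion $\alpha>0$. Then $H'$ has a routing in $H$ with congestion and dilation $O(\alpha^{-1}\log m)$, where the constant depends on the degree bound.*
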